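\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tw}{\hat{w}}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The Variance of $N$-point Correlation Estimators from a Pooled Catalog in Poisson and Binomial Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the covariance formulas of Szapudi and Szalay for their $N$-point correlation estimators. The data and the random points are pooled into one weighted catalog. For Poisson processes the weights are independent with mean zero, so the estimator is a sum of uncorrelated terms. For binomial processes one double count takes the place of independence. The resulting formulas are exact for a finite random catalog, and the original theorems are their limits.
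\end{abstract}

\section{Introduction}

Correlation functions of a point pattern are usually measured by comparing the data $D$ with a random catalog $R$ that fills the same window. For pairs, the standard estimator is that of Landy and Szalay \cite{ls93}, whose numerator is symbolically $(D-R)^2$. Szapudi and Szalay \cite{ss98,ss99} extended it to $(D-R)^N$. Their main theorem says that, for Poisson data of density $\lambda$ and an infinitely dense random catalog, the variance is exactly proportional to $\lambda^{-N}$. A second theorem treats binomial data, where the number of points is fixed.

The proofs in \cite{ss99} expand the product of two estimators, classify the coincidences among data points and among random points, and then show that the unwanted terms cancel. In the binomial case the cancellation rests on an alternating double sum of products of three binomial coefficients, which is evaluated by induction.

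Other proofs become available once the sums over $R$ have been replaced by integrals. The Poisson estimator is then a multiple Wiener--It\^o integral in the pathwise form of Surgailis \cite{sur84}, and the theorem is the isometry of these integrals. Its direct proof \cite[Lemma 3.1]{last} is again an expansion over coincidences followed by a cancellation; see also \cite[Chapter 12]{lp17}. One can instead begin with step functions vanishing on the diagonals \cite{ito56}, or with exponential functionals \cite{lp11}, and reach the general case by approximation. A construction of the associated Fock space that avoids combinatorics is given in \cite{tak10}. Similarly, the binomial estimator becomes a $U$-statistic whose kernel is centered in every argument, and Hoeffding's theory \cite{hoe48} applies.

The calculation is easier if the random catalog is kept. In the union of two independent Poisson catalogs, the origin of each point is an independent coin toss, and the weight that the estimator gives to the point has mean zero under this toss. The contributions of different $N$-tuplets are therefore uncorrelated, even when the tuplets overlap.

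This description of the union is the classical superposition and coloring property \cite{kin93}. The closest use of it that we know is by Fromont, Laurent and Reynaud-Bouret \cite{flr13}. To calibrate a two-sample test, they write a pair statistic of two Poisson processes of equal intensity as a quadratic form in independent signs. Theirs is the case $N=2$, with equal densities, of the representation used below. Centered auxiliary marks on a Poisson process also appear in \cite{bou10}, and treating $D-R$ as one signed catalog is familiar in computations \cite{se15}. Our contribution is to use the pooled catalog to prove both theorems of \cite{ss99} for every $N$, by arguments about the weights alone.

The next section contains the two proofs, which use no result from the works above. Section 3 compares them with the earlier ones and examines the limit of an infinite random catalog. Section 4 is a summary.

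\section{Covariance of the Estimators in the Pooled Poisson and Binomial Point Processes}

Let $W$ be a window of volume $0<v<\infty$, and let $N\ge1$. Let $\Phi$ be a real, symmetric, square integrable function on $W^N$ with $S=\int\Phi\ne0$. For $p+q=N$ put
\[
  D^pR^q=\sum\Phi(x_1,\ldots,x_p,y_1,\ldots,y_q),
\]
where the sum is over ordered tuples of distinct points $x_j\in D$ and $y_j\in R$. Ensemble averages are denoted by $\avg{\cdot}$. For two such functions $\Phi_a,\Phi_b$ we follow \cite{ss99} in writing $S^2$ for $\int\Phi_a\int\Phi_b$, and
\[
  S_i=\int\Phi_a(x,y)\,\Phi_b(x,y')\,dx\,dy\,dy',
  \qquad x\in W^i,\quad y,y'\in W^{N-i}.
\]
These integrals converge by the Cauchy--Schwarz inequality. In particular $S_N=\int\Phi_a\Phi_b$.

In the Poisson model, $D$ and $R$ are independent Poisson processes with densities $\lambda,\rho>0$. That is, their sizes are independent Poisson variables with means $\lambda v$ and $\rho v$, and given the sizes all points are independent and uniform in $W$. The estimator is
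\begin{equation}
  \tw_N=\frac1S\sum_{p+q=N}\binom Np(-1)^q\,\frac{D^pR^q}{\lambda^p\rho^q}.
  \label{eq:est}
\end{equation}

List the points of both catalogs together as $z_1,\ldots,z_M$. Give $z_k$ the weight $\epsilon_k=1/\lambda$ if it belongs to $D$, and $\epsilon_k=-1/\rho$ if it belongs to $R$. The letters $A,B$ will always denote $N$-element subsets of $\{1,\ldots,M\}$, and $\Phi(A)$ is the value of $\Phi$ at the points $z_k$, $k\in A$. A set of $p$ data points and $q$ random points occurs $p!\,q!$ times in $D^pR^q$, so
\begin{equation}
  \tw_N=\frac{N!}{S}\sum_A c_A\,\Phi(A),
  \label{eq:pool}
\end{equation}
where $c_A=\prod_{k\in A}\epsilon_k$.

\begin{theorem}
In the Poisson model $\avg{\tw_N}=0$, and
\begin{equation}
  \avg{\tw_{a,N}\tw_{b,N}}
  =\frac{N!\,S_N}{S^2}\left(\frac1\lambda+\frac1\rho\right)^N.
  \label{eq:th1}
\end{equation}
In particular, the covariance tends to $N!\,S_N/(S^2\lambda^N)$ as $\rho\to\infty$.
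\end{theorem}

{\it Proof.} Generate both catalogs at once, making all choices independently. Draw $M$ from the Poisson law with mean $(\lambda+\rho)v$, place $M$ points uniformly in $W$, and assign each to $D$ or $R$ with probabilities $\lambda/(\lambda+\rho)$ and $\rho/(\lambda+\rho)$. This is the Poisson model, because the sizes $n$ and $n_r$ are obtained with probability
\[
  e^{-(\lambda+\rho)v}\,\frac{v^{n+n_r}}{(n+n_r)!}\binom{n+n_r}{n}\lambda^n\rho^{n_r}
  =e^{-\lambda v}\frac{(\lambda v)^n}{n!}\cdot e^{-\rho v}\frac{(\rho v)^{n_r}}{n_r!}.
\]
Given $M$, the weights are independent of each other and of the positions, with
\[
  \avg{\epsilon_k}=\frac{\lambda\lambda^{-1}-\rho\rho^{-1}}{\lambda+\rho}=0,
  \qquad
  \avg{\epsilon_k^2}=\frac{\lambda\lambda^{-2}+\rho\rho^{-2}}{\lambda+\rho}=\frac1{\lambda\rho}.
\]
Thus every term of (\ref{eq:pool}) has mean zero. If $A\ne B$, some weight occurs exactly once in $c_Ac_B\Phi_a(A)\Phi_b(B)$, so this product has mean zero too. Each of the $\binom MN$ products with $A=B$ has mean $(\lambda\rho)^{-N}S_N/v^N$. We may now average over $M$, since the weights are bounded and $M$ has moments of all orders. As $\avg{\binom MN}=(\lambda+\rho)^Nv^N/N!$, we obtain
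\[
  \avg{\tw_{a,N}\tw_{b,N}}
  =\frac{N!^2}{S^2}\cdot\frac{(\lambda+\rho)^Nv^N}{N!}\cdot\frac{S_N}{(\lambda\rho)^Nv^N},
\]
which is (\ref{eq:th1}). \eop

In the binomial model, $D$ and $R$ have fixed sizes $n,n_r\ge N$, and all $M=n+n_r$ points are independent and uniform in $W$. The estimator is (\ref{eq:est}) with $\lambda^p$ replaced by $(n)_p/v^p$ and $\rho^q$ by $(n_r)_q/v^q$, where $(n)_p=n(n-1)\cdots(n-p+1)$. It therefore has the form (\ref{eq:pool}) with the nonrandom coefficients
\begin{equation}
  c_A=\frac{(-1)^q\,v^N}{(n)_p\,(n_r)_q}
  \quad\text{if $A$ consists of $p$ data and $q$ random points.}
  \label{eq:cbin}
\end{equation}

\begin{theorem}
In the binomial model $\avg{\tw_N}=0$, and
\begin{equation}
  \avg{\tw_{a,N}\tw_{b,N}}
  =\frac{\kappa}{S^2}\sum_{i=0}^N(-1)^{N-i}\binom Ni v^iS_i,
  \qquad
  \kappa=\sum_{p+q=N}\binom Np\frac{N!}{(n)_p\,(n_r)_q}.
  \label{eq:th2}
\end{equation}
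As $n_r\to\infty$, the factor $\kappa$ tends to $\binom nN^{-1}$.
\end{theorem}

{\it Proof.} If $|A\cap B|=i$, then $A\cup B$ consists of $2N-i$ independent uniform points, so $\avg{\Phi_a(A)\Phi_b(B)}=v^{i-2N}S_i$. Hence we only need the total coefficient of the sets $B$ having a given overlap with $A$.

\begin{lemma}
Fix $A$, and let $g_i$ be the sum of $c_B$ over all $B$ with $|A\cap B|=i$. Then
\[
  g_i=(-1)^{N-i}\binom Ni c_A,\qquad 0\le i\le N.
\]
\end{lemma}

{\it Proof.} Let $J$ be a set of $N-1$ points, $p$ from $D$ and $q$ from $R$. It can be completed by one of $n-p$ data points or by one of $n_r-q$ random points, so
\begin{equation}
  \sum_{B\supset J}c_B
  =(-1)^qv^N\left[\frac{n-p}{(n)_{p+1}(n_r)_q}-\frac{n_r-q}{(n)_p(n_r)_{q+1}}\right]=0.
  \label{eq:bal}
\end{equation}
For $0\le i<N$, add these equations over all $J$ with $|A\cap J|=i$. A set $B$ with $|A\cap B|=i$ is counted $N-i$ times, once for each point of $B\setminus A$ that can be deleted. A set with $|A\cap B|=i+1$ is counted $i+1$ times, once for each point of $A\cap B$. No other set occurs. Thus
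\[
  (N-i)\,g_i+(i+1)\,g_{i+1}=0,
\]
and the lemma follows from $g_N=c_A$. \eop

We return to the theorem. Every $\Phi(B)$ has the same mean, and $\sum_Bc_B=\sum_ig_i=0$, so $\avg{\tw_N}=0$. By (\ref{eq:pool}) and the lemma,
\[
  \avg{\tw_{a,N}\tw_{b,N}}
  =\frac{N!^2}{S^2}\Bigl(\sum_Ac_A^2\Bigr)\sum_{i=0}^N(-1)^{N-i}\binom Ni v^{i-2N}S_i.
\]
There are $(n)_p(n_r)_q/(p!\,q!)$ sets $A$ with $p$ data and $q$ random points, so (\ref{eq:cbin}) gives $N!^2\sum_Ac_A^2=v^{2N}\kappa$. This proves (\ref{eq:th2}). The terms of $\kappa$ with $q\ge1$ tend to zero as $n_r\to\infty$, and the remaining term is $N!/(n)_N=\binom nN^{-1}$. \eop

The limits in Theorems 1 and 2 are Theorems 1 and 2 of \cite{ss99}. The lemma is a known fact in another language. Equation (\ref{eq:bal}) says that $c$ is a discrete harmonic in the sense of Delsarte \cite{del78}, and the numbers $(-1)^{N-i}\binom Ni$ are the corresponding eigenvalues of the Johnson scheme.

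\section{Discussions}

In the direct proofs of the Poisson formula \cite{ss98,ss99,last}, the integrals $S_0,\ldots,S_{N-1}$ are first produced by counting coincidences and then removed by an alternating sum. In the proof of Theorem 1 they never arise. The only cancellation is $\avg{\epsilon_k}=0$, which concerns a single point and does not depend on $N$. Unlike the proofs through step functions or exponential functionals, the argument applies to every $\Phi$ at once, with no approximation and no identification of an abstract integral with the estimator.

For Theorem 2, the route through $U$-statistics eliminates $R$, rewrites the estimator in terms of a centered kernel, applies orthogonality, and expands the inner product of the centered kernels in the $S_i$. Here the kernel is left as it is. The alternating coefficients come from a two-term recurrence, which also replaces the coincidence expansion and the summation identity of \cite{ss99}.

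We have taken the limit of the covariance, as is done in \cite{ss99}. One may also ask for the covariance of the limiting estimator $\bar w_N=\avg{\tw_N\mid D}$, in which the sums over $R$ are replaced by integrals. The same proofs give it exactly. Let $\tw'_N$ be formed from $D$ and an independent copy $R'$ of $R$. Conditional independence given $D$ implies
\[
  \avg{\bar w_{a,N}\,\bar w_{b,N}}=\avg{\tw_{a,N}\,\tw'_{b,N}}.
\]
Pool all three catalogs, and let $c$ and $c'$ be the coefficients of $\tw_N$ and $\tw_N'$ in (\ref{eq:pool}). Thus $c_A=0$ if $A$ meets $R'$, and $c'_A=0$ if $A$ meets $R$.

In the Poisson model the pooled density is $\lambda+2\rho$. The pair of weights $(\epsilon_k,\epsilon'_k)$ equals $(1/\lambda,1/\lambda)$, $(-1/\rho,0)$ or $(0,-1/\rho)$, with probabilities proportional to $\lambda$, $\rho$ and $\rho$. Both weights have mean zero, and $\avg{\epsilon_k\epsilon'_k}=1/[\lambda(\lambda+2\rho)]$. The proof of Theorem 1 then gives $N!\,S_N/(S^2\lambda^N)$, which is the Wiener--It\^o isometry of order $N$ on $W$.

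In the binomial model $c'$ still sums to zero over the sets containing any $J$ of size $N-1$, which is all that the proof of the lemma uses. Only subsets of $D$ contribute to $\sum_Ac_Ac'_A$, so $N!^2\sum_Ac_Ac'_A=v^{2N}\binom nN^{-1}$. We obtain (\ref{eq:th2}) with $\binom nN^{-1}$ in place of $\kappa$. In both models, therefore, the covariance of the limiting estimator equals the limit of the covariance.

The exact formulas also show the cost of a finite random catalog. By (\ref{eq:th1}), the Poisson variance exceeds its limit by the factor
\[
  \left(1+\frac\lambda\rho\right)^N=1+N\,\frac\lambda\rho+O\!\left(\frac{\lambda^2}{\rho^2}\right).
\]
Section 3 of the arXiv version of \cite{ss99} gives the first order coefficient as $1/N$; it should be $N$. For $N=2$ and $\rho=50\lambda$ the excess is thus about four percent rather than one. The two theorems of \cite{ss99} are unaffected. In the binomial model with $N=2$,
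\[
  \kappa=\frac{2}{n(n-1)}+\frac{4}{n\,n_r}+\frac{2}{n_r(n_r-1)}.
\]
This agrees with the unclustered case of the covariance found by Keih\"anen et al.\ \cite[Eq.~(18)]{kei19}, who expand the Landy--Szalay ratio to second order.

\section{Summary}

Over the pooled catalog, the Szapudi--Szalay estimator is a single weighted sum over $N$-tuplets. For Poisson processes its terms are uncorrelated, and the variance follows from the expected number of tuplets. For binomial processes the coefficients sum to zero over the completions of any $N-1$ points, and one double count gives the covariance. This proves both theorems of \cite{ss99} for every order and every square integrable symmetric kernel with $S\ne0$, together with their exact forms for a finite random catalog.

\end{document}
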